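\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Loss curves and network outputs]{Loss curves determine the outputs of pruned linearized networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare a linearized network, trained by gradient flow on the squared loss, with the network obtained by freezing a fixed set of its parameter directions. We show that the pruned network can keep pace with the loss of the full one only by retracing its outputs. If the initial residual has norm at most one, and the pruned loss never exceeds the full loss by more than $\delta\le1$, then the outputs differ at all times by at most $C\delta^{1/4}/\sqrt{\log(e/\delta)}$, where $C$ is an absolute constant. This modulus is optimal, logarithm included, even if only two parameters are frozen. It yields a necessary and sufficient condition for all-time stability on a task space. We also find the optimal modulus relative to a power law $t^{-\gamma}$ for $0<\gamma<1$, and show that there is none for $\gamma\ge1$. Along any nested sequence of masks, the outputs at a fixed time have bounded $4$-variation, and $4$ is the least exponent with a universal bound. The main estimate holds for ordered unbounded generators and, in mean square, for unbiased random kernels. We give weaker versions on finite time intervals, and for gradient descent when both the losses and the gradient norms are close.
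\end{abstract}

\maketitle

\section{Introduction}

This paper asks when parameter directions can be removed from a linearized network without changing its outputs at any time during training. Let $H$ be the parameter space, $K$ the output space, and $T:H\to K$ the Jacobian at initialization. Let $P$ be the orthogonal projection onto the directions that remain trainable. Under gradient flow on the squared loss, an initial residual $v$ evolves to $S(t)v$ in the full model and to $S_P(t)v$ in the pruned model, where
\[
S(t)=e^{-tG},\quad G=TT^*,\qquad S_P(t)=e^{-tG_P},\quad G_P=TPT^*.
\]
This is the fixed-kernel regime of the neural tangent kernel (NTK) theory \cite{JGH,COB}.

The comparison of these two semigroups on a task space $M\subseteq K$ was taken up by Jeong, Jorgensen, Kwon, Song and Tian \cite{JJKST}. They assume the capture condition
\begin{equation}\label{eq:capture}
\|(I-P)T^*u\|\le\epsilon\|T^*u\|
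\end{equation}
for every $u$ in the closed $G$-cyclic subspace generated by $M$. Their Theorem~3.1 then bounds the error on $[0,\tau]$ by $\epsilon\sqrt{\tau\|G-G_P\|/2}$. Their long-time comparisons concern Ces\`aro averages and use further spectral information. The cyclic subspace of a single vector is often all of $K$, however, and a small $\epsilon$ is neither necessary nor sufficient for a small error at all times (see the Appendix).

We show that the question is decided by the two loss curves. For $\|v\|\le1$, our main theorem gives
\begin{equation}\label{eq:intro}
\sup_{t\ge0}\|S_P(t)v-S(t)v\|\le\frac{C\,\delta^{1/4}}{\sqrt{\log(e/\delta)}},
\qquad
\delta:=\sup_{t\ge0}\bigl(\|S_P(t)v\|^2-\|S(t)v\|^2\bigr).
\end{equation}
The constant does not depend on $T$, $P$ or the dimensions, and no invariance or spectral assumption is made. Thus a one-sided comparison of two scalar functions controls the distance between two curves in Hilbert space. The right-hand side of \eqref{eq:intro} is optimal up to the constant.

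The result bears on several observations about training. Sparse subnetworks that learn as quickly as the dense network are the winning tickets of Frankle and Carbin \cite{FC}. Evci et al.\ \cite{EIKD} found experimentally that such tickets relearn the solution from which they were extracted. In the fixed-kernel model, \eqref{eq:intro} shows that matching the training loss curve forces agreement of the whole trajectory. Other approaches seek to preserve the kernel itself \cite{LZ,MBHG}, which a single task does not require. Vyas et al.\ \cite{V} observed that wide networks of different widths agree both in their loss curves and in their individual predictions. For unbiased frozen kernels, we prove that the first kind of agreement implies the second.

On the operator side, the closest results are the monotone convergence theorems for forms \cite{Kato,Simon}, which give no rate, and quantitative Trotter--Kato theorems such as \cite{IK}, which assume resolvent estimates on a whole space of regular vectors. Our proof begins with the variational argument behind monotone convergence and C\'ea's lemma. It then inverts the Laplace transform in the Mellin variable, as in \cite{MP,ES}. H\"older moduli are familiar in problems of analytic continuation \cite{Tref}. To our knowledge, the estimate \eqref{eq:intro}, its optimality, and the variation bound below are new.

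Our contributions are as follows. First, we prove \eqref{eq:intro}, together with a version for the parameters and a version relative to a power law $t^{-\gamma}$, $\gamma<1$. Second, we deduce that stability on $M$ at all times, stability of the Ces\`aro averages, and stability of the loss are each equivalent to a static approximation property of $\ran P$. Third, we show that the output modulus is optimal for every $0\le\gamma<1$, and that the statement fails for $\gamma\ge1$. Fourth, for nested projections $P_0\ge P_1\ge\cdots$ we prove
\[
\sum_i\|S_{P_{i+1}}(t)v-S_{P_i}(t)v\|^4\le C\|v\|^4,
\]
and show that no smaller exponent works. Finally, we treat finite horizons and discrete time. Throughout, the loss is quadratic and the mask is fixed during each training run. The kernel is frozen except in Corollary~\ref{cor:nonlinear}, which is informative only in the lazy regime.

\subsection{Organization}
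Section~\ref{sec:model} introduces the ridge gap. Section~\ref{sec:main} proves the all-time estimate, and Section~\ref{sec:task} derives the criterion on a task space. Section~\ref{sec:sharp} proves optimality. Section~\ref{sec:chain} concerns iterated pruning. Sections~\ref{sec:finite} and~\ref{sec:euler} give the finite-time and Euler versions. The Appendix examines \eqref{eq:capture} in two small examples.

\section{The fixed-kernel model and the ridge gap}\label{sec:model}

Hilbert spaces are real, and are complexified when a complex variable appears. A complex Hilbert space may also be regarded as a real one, with inner product $\re\langle\cdot,\cdot\rangle$. The letters $C$ and $c$ denote positive constants that may change from line to line.

Let $T$ be bounded. The gradient flows of $\frac12\|v+Th\|^2$ on $H$ and on $\ran P$, started at $0$, are
\[
h(t)=-\int_0^tT^*S(s)v\,ds,\qquad h_P(t)=-\int_0^tPT^*S_P(s)v\,ds.
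\]
Their residuals are $S(t)v$ and $S_P(t)v$. We call the squared norm of the residual the loss.

The output estimates use only the order $G_P\le G$, so we work more generally. Let $K$ be a closed subspace of a Hilbert space $\widetilde K$. Let $B\ge0$ be self-adjoint on $K$, and let $A\ge0$ be self-adjoint on $\widetilde K$. Both may be unbounded. We write $A\preceq B$ if
\[
\dom B^{1/2}\subseteq\dom A^{1/2},\qquad\|A^{1/2}u\|\le\|B^{1/2}u\|\quad(u\in\dom B^{1/2}).
\]
The \emph{pruning case} is $\widetilde K=K$, $A=G_P$, $B=G$.

Fix $v\in K$, and put $R_X(\lambda):=\lambda(X+\lambda)^{-1}$. The output difference and the loss gap are
\[
Z(t):=e^{-tA}v-e^{-tB}v,\qquad d(t):=\|e^{-tA}v\|^2-\|e^{-tB}v\|^2=\langle v,Z(2t)\rangle.
\]
For $\lambda>0$, their Abel means are
\begin{align}
E(\lambda)&:=R_A(\lambda)v-R_B(\lambda)v=\lambda\int_0^\infty e^{-\lambda t}Z(t)\,dt,\label{eq:E}\\
\Delta(\lambda)&:=\langle v,E(\lambda)\rangle=2\lambda\int_0^\infty e^{-2\lambda t}d(t)\,dt.\label{eq:Delta}
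\end{align}
We call $\Delta$ the \emph{ridge gap}. In the pruning case, the Abel means of $h$ and $h_P$, formed as in \eqref{eq:E}, are the ridge regression solutions
\[
h^\lambda:=-T^*(G+\lambda)^{-1}v,\qquad h_P^\lambda:=-PT^*(G_P+\lambda)^{-1}v.
\]

\begin{lem}\label{lem:ridge}
If $A\preceq B$, then $\|E(\lambda)\|^2\le\Delta(\lambda)$ for all $\lambda>0$. In the pruning case,
\begin{equation}\label{eq:cea}
\Delta(\lambda)=\min_{x\in\ran P}\bigl(\|T(x-h^\lambda)\|^2+\lambda\|x-h^\lambda\|^2\bigr),
\end{equation}
and the minimum is attained at $x=h_P^\lambda$.
\end{lem}

\begin{proof}
Put $a=R_A(\lambda)v$, $b=R_B(\lambda)v$, and
\[
\mathfrak a(x,w)=\langle x,w\rangle+\lambda^{-1}\langle A^{1/2}x,A^{1/2}w\rangle.
\]
Then $\mathfrak a(a,w)=\langle v,w\rangle$ for $w\in\dom A^{1/2}$. Since $A\preceq B$, we also have $\mathfrak a(b,b)\le\|b\|^2+\lambda^{-1}\|B^{1/2}b\|^2=\langle v,b\rangle$. Hence
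\[
\|a-b\|^2\le\mathfrak a(a-b,a-b)\le\langle v,a\rangle-2\langle v,b\rangle+\langle v,b\rangle=\Delta(\lambda).
\]
In the pruning case, let $J(x)=\|v+Tx\|^2+\lambda\|x\|^2$. Its minimum over $H$ is $J(h^\lambda)=\langle v,b\rangle$, and its minimum over $\ran P$ is $J(h_P^\lambda)=\langle v,a\rangle$. The expression minimized in \eqref{eq:cea} equals $J(x)-J(h^\lambda)$.
\end{proof}

\section{All-time perturbation estimates}\label{sec:main}

For real $\gamma$ and $0<\delta\le1$, define
\[
\omega_\gamma(\delta):=\delta^{1/4}\bigl(\log(e/\delta)\bigr)^{(\gamma-1)/2},\qquad\omega_\gamma(0):=0.
\]
For $0\le\gamma<1$, put $\kappa_\gamma:=2^\gamma\Gamma(1-\gamma)$, so that $\kappa_0=1$ and
\begin{equation}\label{eq:abel}
2\lambda\int_0^\infty e^{-2\lambda t}t^{-\gamma}\,dt=\kappa_\gamma\lambda^\gamma.
\end{equation}
The case $\gamma=0$ of the following theorem contains \eqref{eq:intro}.

\begin{thm}\label{thm:main}
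Let $A\preceq B$, $0\le\gamma<1$ and $0\le\delta\le1$. Suppose that
\begin{equation}\label{eq:hyp}
\|e^{-tB}v\|^2\le t^{-\gamma},\qquad d(t)\le\delta t^{-\gamma}\qquad(t>0).
\end{equation}
Then, with $C_\gamma$ depending only on $\gamma$,
\begin{equation}\label{eq:out}
\|e^{-tA}v-e^{-tB}v\|\le C_\gamma\,\omega_\gamma(\delta)\,t^{-\gamma/2}\qquad(t>0).
\end{equation}
In the pruning case one also has
\begin{equation}\label{eq:par}
\|h_P(t)-h(t)\|\le C_\gamma\,\omega_{\gamma-1}(\delta)\,t^{(1-\gamma)/2}\qquad(t>0).
\end{equation}
Both conclusions remain true if the second condition in \eqref{eq:hyp} is weakened to
\begin{equation}\label{eq:hyp2}
\Delta(\lambda)\le\kappa_\gamma\delta\lambda^\gamma\qquad(\lambda>0).
\end{equation}
\end{thm}

We shall split $Z$, as a function of $\log t$, into frequency bands. The ridge gap controls the low bands, and the spectral theorem controls the high ones.

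Write $\widehat f(\xi)=\int f(y)e^{-i\xi y}\,dy$. Fix a smooth function $\chi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\xi-j)=1$. Define $\varphi_j$ by $\widehat{\varphi_j}(\xi)=\chi(\xi-j)$.

\begin{lem}\label{lem:gamma}
Let $-\frac12\le a\le\frac32$, $|j|\ge2$ and $\nu\in\{1,-1\}$. If $\widehat f(\xi)=\chi(\xi-j)\Gamma(a\pm i\xi)^\nu$, then for some $y_j\in\mathbb R$ and an absolute constant $C$,
\[
|f(y)|\le C\bigl(|j|^{a-1/2}e^{-\pi|j|/2}\bigr)^\nu(1+|y-y_j|)^{-2}.
\]
\end{lem}

\begin{proof}
By Stirling's formula, $|\Gamma(a\pm ij)|\asymp|j|^{a-1/2}e^{-\pi|j|/2}$. On $|\xi-j|\le1$, the first derivative of $\log\Gamma(a\pm i\xi)$ is $\pm i\log|j|+O(1)$, and the second is $O(1)$. Hence the function
\[
|j|^{\mp i(\xi-j)}\,\Gamma(a\pm i\xi)/\Gamma(a\pm ij)
\]
and its reciprocal are bounded in $C^2[j-1,j+1]$, uniformly in $j$ and $a$. The unimodular factor only translates $f$ and changes its phase. Two integrations by parts in the Fourier inversion formula give the bound.
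\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:Delta} and \eqref{eq:abel}, condition \eqref{eq:hyp} implies \eqref{eq:hyp2}. We assume the latter, and we may take $\delta>0$. Constants depend only on $\gamma$.

For $X\in\{A,B\}$, let $\mu_X$ be the spectral measure of $X$ at $v$. By \eqref{eq:abel} and \eqref{eq:hyp2}, $\langle v,R_X(\lambda)v\rangle\le2\kappa_\gamma\lambda^\gamma$. Since $e^{-2tx}\le(1+2tx)^{-1}$, and $\lambda/(x+\lambda)\ge\frac12$ on $[0,\lambda]$, we get
\begin{equation}\label{eq:mass}
\|e^{-tX}v\|^2\le Ct^{-\gamma},\qquad\int_{[e^n,e^{n+1}]}x^{-\gamma}\,d\mu_X(x)\le C\quad(n\in\mathbb Z).
\end{equation}

Put $\sigma=\gamma/2$ and
\[
u(y):=e^{\sigma y}Z(e^y),\qquad U(y):=e^{\sigma y}E(e^{-y}),\qquad u_j:=\varphi_j*u.
\]
The function $u$ is bounded by \eqref{eq:mass}. Lemma~\ref{lem:ridge} and \eqref{eq:hyp2} give $\|U\|_\infty\le C\sqrt\delta$. We estimate $u_j$ in two ways.

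First, a change of variables in \eqref{eq:E} gives $U=k*u$, where
\[
k(y)=e^{-(1-\sigma)y}\exp(-e^{-y})\in L^1(\mathbb R),\qquad\widehat k(\xi)=\Gamma(1-\sigma+i\xi).
\]
Define $\psi_j$ by $\widehat{\psi_j}=\widehat{\varphi_j}/\widehat k$. Then $u_j=\psi_j*U$. Lemma~\ref{lem:gamma} bounds $\|\psi_j\|_1$ for $|j|\ge2$, and the remaining three $\psi_j$ are fixed Schwartz functions. Therefore
\begin{equation}\label{eq:low}
\|u_j\|_\infty\le C\sqrt\delta\,(1+|j|)^{\sigma-1/2}e^{\pi|j|/2}\qquad(j\in\mathbb Z).
\end{equation}

Second, let $|j|\ge2$. Write $u=u^A-u^B$, where $u^X(y)=e^{\sigma y}\exp(-e^yX)v$. In the spectral representation $L^2(\mu_X)$, the value of $u^X(y)$ at $x>0$ is
\[
x^{-\gamma/2}g(y+\log x),\qquad g(y):=e^{\sigma y}\exp(-e^y).
\]
We have $\widehat g(\xi)=\Gamma(\sigma-i\xi)$. For $\sigma=0$ this holds as a distribution on $\xi\ne0$, as one sees by transforming $g'$. An atom of $\mu_X$ at $0$ can occur only if $\gamma=0$. It contributes a constant function of $y$, which $\varphi_j$ annihilates. Thus
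\[
\|(\varphi_j*u^X)(y)\|^2=\int_{(0,\infty)}|(\varphi_j*g)(y+\log x)|^2\,x^{-\gamma}\,d\mu_X(x).
\]
Apply Lemma~\ref{lem:gamma} to $\varphi_j*g$, and sum over the intervals in \eqref{eq:mass}. This gives
\begin{equation}\label{eq:high}
\|u_j\|_\infty\le C|j|^{\sigma-1/2}e^{-\pi|j|/2}\qquad(|j|\ge2).
\end{equation}

The series $\sum_ju_j$ converges uniformly by \eqref{eq:high}, and its sum as a tempered distribution is $u$. Let $N=2+\lfloor\frac1{2\pi}\log(1/\delta)\rfloor$, so that $e^{\pi N/2}\asymp\delta^{-1/4}$. Using \eqref{eq:low} for $|j|<N$ and \eqref{eq:high} for $|j|\ge N$, we obtain
\begin{equation}\label{eq:sum}
\|u\|_\infty\le CN^{\sigma-1/2}\bigl(\sqrt\delta\,e^{\pi N/2}+e^{-\pi N/2}\bigr)\le C\omega_{2\sigma}(\delta).
\end{equation}
This proves \eqref{eq:out}.

For \eqref{eq:par}, take instead $\sigma=(\gamma-1)/2\in[-\frac12,0)$ and
\[
u(y)=e^{\sigma y}(h_P-h)(e^y),\qquad U(y)=e^{\sigma y}(h_P^\lambda-h^\lambda)\big|_{\lambda=e^{-y}}.
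\]
By \eqref{eq:cea}, $\|U\|_\infty\le C\sqrt\delta$. For bounded Borel functions $f$,
\[
\|T^*f(G)v\|^2=\int x|f|^2\,d\mu_G,\qquad\|PT^*f(G_P)v\|^2=\int x|f|^2\,d\mu_{G_P}.
\]
Take $f(x)=(1-e^{-tx})/x$ with $t=e^y$. Up to a linear isometry, each of the two terms of $u(y)$ is again $x^{-\gamma/2}g(y+\log x)$ on $x>0$, now with
\[
g(y)=e^{\sigma y}\bigl(1-\exp(-e^y)\bigr),\qquad\widehat g(\xi)=-\Gamma(\sigma-i\xi).
\]
This $g$ decays exponentially at both ends, so $u$ is bounded by \eqref{eq:mass}. The identity $U=k*u$ holds with the new $\sigma$. Hence so do \eqref{eq:low}, \eqref{eq:high} and \eqref{eq:sum}, and the last of these is \eqref{eq:par}.
\end{proof}

\begin{rem}
The parameter bound transfers the conclusion to unseen inputs. Suppose that their Jacobian $T_0$ satisfies $T_0^*T_0\le L(T^*T+\lambda_0I)$. Under \eqref{eq:hyp}, estimates \eqref{eq:out} and \eqref{eq:par} give
\[
\|T_0(h_P(t)-h(t))\|\le C_\gamma\sqrt{L(1+\lambda_0t)}\;\omega_\gamma(\delta)\,t^{-\gamma/2}.
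\]
\end{rem}

Tasks with loss exponent $\gamma<1$ are called hard in the literature on scaling laws \cite{BAP}. On such a task, a pruned model with the same asymptotic loss must make asymptotically the same errors.

\begin{cor}
Let $A\preceq B$ and $0<\gamma<1$. Suppose that, as $t\to\infty$,
\[
\|e^{-tB}v\|^2\asymp t^{-\gamma},\qquad\|e^{-tA}v\|\le(1+o(1))\|e^{-tB}v\|.
\]
Then $\|e^{-tA}v-e^{-tB}v\|=o(\|e^{-tB}v\|)$.
\end{cor}

\begin{proof}
After rescaling $v$, condition \eqref{eq:hyp} holds with $\delta=1$. The positive part of $d(t)$ is $o(t^{-\gamma})$, so \eqref{eq:Delta} gives $\Delta(\lambda)=o(\lambda^\gamma)$ as $\lambda\to0$. In the notation of the proof of \eqref{eq:out}, $U(y)\to0$ as $y\to\infty$. The same is then true of each $u_j=\psi_j*U$, and of $u$ by \eqref{eq:high}.
\end{proof}

\section{A stability criterion on the task space}\label{sec:task}

Let $M\ne\{0\}$ be a closed subspace of $K$, and let $A\preceq B$. We measure the effect of the perturbation in four ways. In each case the supremum also runs over the unit vectors $v\in M$:
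\begin{align*}
\mathcal E&:=\sup_{v,\;t\ge0}\|Z(t)\|,&
\mathcal C&:=\sup_{v,\;L>0}\Bigl\|\frac1L\int_0^LZ(t)\,dt\Bigr\|,\\
\mathcal L&:=\sup_{v,\;t\ge0}d(t),&
\mathcal R&:=\sup_{v,\;\lambda>0}\Delta(\lambda).
\end{align*}

\begin{thm}\label{thm:task}
There is an absolute constant $C$ such that
\[
\mathcal R\le\mathcal L\le\mathcal E,\qquad\mathcal R\le\mathcal C\le\mathcal E,\qquad\mathcal E\le C\omega_0(\mathcal R).
\]
In particular, along any sequence of pairs $A\preceq B$ and task spaces, if one of the four quantities tends to zero, then all four do.
\end{thm}

\begin{proof}
Formula \eqref{eq:Delta} gives $\mathcal R\le\mathcal L\le1$, and $d(t)=\langle v,Z(2t)\rangle$ gives $\mathcal L\le\mathcal E$. Clearly $\mathcal C\le\mathcal E$. An integration by parts in \eqref{eq:E} gives
\[
E(\lambda)=\int_0^\infty\lambda^2Le^{-\lambda L}\Bigl(\frac1L\int_0^LZ(t)\,dt\Bigr)dL.
\]
The weight has integral one, so $\mathcal R\le\mathcal C$. The last inequality is Theorem~\ref{thm:main}, under \eqref{eq:hyp2}, with $\gamma=0$.
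\end{proof}

By \eqref{eq:cea}, the quantity $\mathcal R$ is determined without running either flow. Pruning is stable on $M$ at all times exactly when $\ran P$ approximates the ridge solutions of the tasks in $M$, uniformly in $\lambda$, in the norm of \eqref{eq:cea}.

The larger space $\widetilde K$ allows us to treat kernels that are dominated only on average.

\begin{cor}
Let $K$ be separable. Let $\widetilde G\ge0$ be a random bounded operator with $\mathbb E\langle u,\widetilde Gu\rangle\le\langle u,Gu\rangle$ for all $u\in K$. Let $v$ be deterministic, with $\|v\|\le1$, and let $0\le\delta\le1$. If $\mathbb E\|e^{-t\widetilde G}v\|^2\le\|e^{-tG}v\|^2+\delta$ for all $t\ge0$, then
\[
\sup_{t\ge0}\bigl(\mathbb E\|e^{-t\widetilde G}v-e^{-tG}v\|^2\bigr)^{1/2}\le C\omega_0(\delta).
\]
\end{cor}

\begin{proof}
Embed $K$ as the constant functions in $\widetilde K=L^2(\Omega;K)$, where $\Omega$ is the probability space. Let $A$ act pointwise by $\widetilde G$. Then $A\preceq G$, and Theorem~\ref{thm:main} applies.
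\end{proof}

This covers random pruning with inverse-probability rescaling. It also covers the empirical NTK of a two-layer network with independent, identically distributed neurons and bounded mean kernel $G$, when the initial output is subtracted.

\section{Optimality of the modulus}\label{sec:sharp}

Lemma~\ref{lem:ridge} might suggest the modulus $\sqrt\delta$. The next theorem rules this out, even if the loss gap is small in absolute value. In the construction, an oscillating factor $z^{iN}$ is present in the Laplace transform of $Z$, but cancels exactly in that of $d$.

\begin{thm}\label{thm:sharp}
Let $0\le\gamma<1$ and $0<\delta\le1$. There are finite-dimensional spaces $H$ and $K$, a Jacobian $T$, a projection $P$ deleting two coordinates, and $v\in K$, such that
\[
\|S(t)v\|^2\le t^{-\gamma},\qquad|d(t)|\le\delta t^{-\gamma}\qquad(t>0),
\]
while
\[
\sup_{t>0}t^{\gamma/2}\|S_P(t)v-S(t)v\|\ge c_\gamma\,\omega_\gamma(\delta).
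\]
Here $c_\gamma>0$ depends only on $\gamma$.
\end{thm}

\begin{proof}
We first work in the complex space $L^2(0,\infty)$. Let $W(z)=\exp(-\log^2z)$ for $|\arg z|<\pi$. Let $q$ be the positive multiple of $W(s)^{1/2}$ with $\int_0^\infty q(s)^2s^{-1}ds=\frac12$. Let $B$ be multiplication by $s$, and put $A=B-qq^*$. By Cauchy--Schwarz, $B/2\le A\le B$.

For $N\ge1$, define $\phi(z)=e^{-\pi N}z^{iN}W(z)$. Then
\begin{equation}\label{eq:phi}
|\phi(se^{i\theta})|=e^{-N(\pi+\theta)+\theta^2}W(s),\qquad s>0,\quad|\theta|\le\pi.
\end{equation}
Since $W$ decays faster than any power at $0$ and at $\infty$, Cauchy's formula in the slit plane gives
\[
\phi(z)=\int_0^\infty\frac{q(s)v_N(s)}{s+z}\,ds,\qquad v_N(s):=\frac{\phi(se^{-i\pi})-\phi(se^{i\pi})}{2\pi i\,q(s)}.
\]
By \eqref{eq:phi}, $|v_N|\le CW^{1/2}$ uniformly in $N$. Hence $\|v_N\|$ and $\|B^{-1/2}v_N\|$ are bounded. So is $\|A^{-1/2}v_N\|$, because $A\ge B/2$. It follows that
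\begin{equation}\label{eq:decay}
\|e^{-tA}v_N\|^2+\|e^{-tB}v_N\|^2\le C\min\{1,t^{-1}\}\le Ct^{-\gamma}.
\end{equation}

Let $Z_N$ and $d_N$ correspond to $v_N$. For $\re z>0$, the function $m(z)=\int q(s)^2(s+z)^{-1}ds$ satisfies $|m(z)|\le\frac12$. The resolvent formula for a rank-one perturbation gives
\begin{equation}\label{eq:rankone}
\int_0^\infty e^{-zt}Z_N(t)\,dt=\frac{\phi(z)}{1-m(z)}\,(B+z)^{-1}q.
\end{equation}
Moreover, $v_N^*(B+z)^{-1}q=\overline{\phi(\bar z)}=e^{-\pi N}z^{-iN}W(z)$. Pairing \eqref{eq:rankone} with $v_N$, we find
\[
\int_0^\infty e^{-zt}d_N(t/2)\,dt=e^{-2\pi N}\,\frac{W(z)^2}{1-m(z)}.
\]
By uniqueness of the Laplace transform, $d_N=e^{-2\pi(N-1)}d_1$. Thus \eqref{eq:decay} gives
\begin{equation}\label{eq:smallgap}
|d_N(t)|\le Ce^{-2\pi N}t^{-\gamma}.
\end{equation}

Now take $z=N^{-1}-i\xi$ with $1\le\xi\le2$. Then $1\le|z|\le\sqrt5$ and $\arg z\le-\pi/2+1/N$. By \eqref{eq:phi}, the right-hand side of \eqref{eq:rankone} has norm at least $ce^{-\pi N/2}$. Plancherel's theorem on the line $\re z=1/N$ yields
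\[
ce^{-\pi N}\le\int_0^\infty e^{-2t/N}\|Z_N(t)\|^2\,dt\le C_\gamma N^{1-\gamma}\sup_{t>0}t^\gamma\|Z_N(t)\|^2.
\]
Choose $N=1+\frac1{2\pi}\log(1/\delta)$, and let $v=c_0v_N$ with $c_0>0$ a small absolute constant. By \eqref{eq:decay} and \eqref{eq:smallgap}, the two upper bounds of the theorem hold with an extra factor $\frac12$. The last display gives the lower bound.

It remains to pass to finite dimensions. Let $B_n$ be multiplication by $\beta_n(s)=\min\{n,\lceil ns\rceil/n\}$, and put $A_n=B_n-qq^*$. Since $\beta_n(s)\ge\min\{s,1\}$, dominated convergence gives $q^*B_n^{-1}q\to\frac12$. Thus $A_n\ge B_n/4$ for large $n$, and \eqref{eq:decay} holds uniformly for these pairs. The resolvents of $B_n$ converge strongly to those of $B$. By the rank-one formula, the same holds for $A_n$ and $A$. Hence the orbits of $v$ converge uniformly on bounded time intervals. The uniform bound $C/t$ in \eqref{eq:decay} shows that they converge uniformly on $(0,\infty)$ after multiplication by $t^{\gamma/2}$. All three inequalities therefore hold for some large $n$, after halving $c_\gamma$.

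Let $K$ be the complex span of the restrictions of $q$ and $v$ to the finitely many level sets of $\beta_n$. This space contains $v$ and reduces $A_n$ and $B_n$. Regard it as a real space, and set
\[
H=K\oplus\mathbb C,\qquad T(x,a)=A_n^{1/2}x+aq,\qquad P(x,a)=(x,0).
\]
Then $G=B_n|_K$ and $G_P=A_n|_K$, and $P$ deletes two real coordinates.
\end{proof}

The restriction $\gamma<1$ is also necessary.

\begin{thm}
For every $\gamma\ge1$ there is $c_\gamma>0$ with the following property. For every $\delta>0$, some finite-dimensional pruning problem satisfies \eqref{eq:hyp} and $\|S_P(1)v-S(1)v\|\ge c_\gamma$.
\end{thm}

\begin{proof}
Let $H=K=\bigoplus_{k=1}^n\mathbb R^2$ and $\lambda_k=4^k$. On the $k$th summand, put $T=\operatorname{diag}(\lambda_k^{1/2},1)$ and $v_k=(\lambda_k^{\gamma/2},n^{-1/2})$, and let $P$ project onto $\mathbb RT^{-1}v_k$. Then $G_Pv_k=a_kv_k$, where
\[
a_k=\frac{\lambda_k^\gamma+1/n}{\lambda_k^{\gamma-1}+1/n},\qquad2\le\frac{\lambda_k}{1+1/n}\le a_k\le\lambda_k.
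\]
For $v=\bigoplus_kv_k$ we have $\|S(t)v\|^2=e^{-2t}+\sum_k\lambda_k^\gamma e^{-2\lambda_kt}\le C_\gamma t^{-\gamma}$. The second coordinates decay faster after pruning, so
\[
d(t)\le\sum_k\lambda_k^\gamma(e^{-2a_kt}-e^{-2\lambda_kt})\le\frac{2t}n\sum_k\lambda_k^{\gamma+1}e^{-\lambda_kt}\le\frac{C_\gamma}nt^{-\gamma}.
\]
Those same coordinates give $\|Z(1)\|\ge e^{-1}-e^{-2}$. Divide $v$ by $\sqrt{C_\gamma}$, and take $n\ge1/\delta$.
\end{proof}

\section{Iterated pruning and variation bounds}\label{sec:chain}

Iterative pruning produces nested projections $P_0\ge P_1\ge\cdots$, with the model retrained from the same initialization after each round. The next theorem limits how often the outputs can change appreciably. The logarithm in $\omega_0$ is what allows the endpoint exponent $4$.

\begin{thm}\label{thm:var}
Let $B_0,B_1,\dots$ be nonnegative self-adjoint operators on $K$ with $B_{i+1}\preceq B_i$. There is an absolute constant $C$ such that, for all $t\ge0$ and $v\in K$,
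\[
\sum_i\|e^{-tB_{i+1}}v-e^{-tB_i}v\|^4\le C\|v\|^4.
\]
For $0<p<4$, no such inequality holds with $p$ in place of $4$, even for $B_i=TP_iT^*$ with one fixed bounded $T$ and one fixed nested sequence $(P_i)$.
\end{thm}

\begin{proof}
Let $\|v\|=1$, and let $I$ be a set of $m$ indices. Consider $A=\bigoplus_{i\in I}B_{i+1}$, $B=\bigoplus_{i\in I}B_i$, and the unit vector $m^{-1/2}(v,\dots,v)$. The numbers $\langle v,R_{B_i}(\lambda)v\rangle$ increase with $i$ and lie in $[0,1]$. Hence the ridge gap of this pair is at most $1/m$. Theorem~\ref{thm:main} gives
\[
\frac1m\sum_{i\in I}\|e^{-tB_{i+1}}v-e^{-tB_i}v\|^2\le C\omega_0(1/m)^2.
\]
So the $m$th largest increment is at most $C\omega_0(1/m)$. The inequality follows, since $\sum_m\omega_0(1/m)^4=\sum_mm^{-1}\log^{-2}(em)<\infty$.

For the second assertion we may assume $1\le p<4$. We use the classical Wiener--Hopf factorization of a symbol with jumps; see \cite{BS} for background. Let $H=L^2(\mathbb T)$, with normalized measure and variable $\zeta=e^{i\theta}$. Let $T$ be restriction to the upper half-circle, so that $Q=T^*T$ is multiplication by its indicator. Let $P_n$ project onto $\zeta^nH^2$, where $H^2$ is the Hardy space, and put $B_n=TP_nT^*$.

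Choose $0<a<\frac14$ with $p(\frac12-a)<1$. Put $\alpha=a-ib$, with $b>0$ so large that $\re e^{2\pi i\alpha}>1$. Define $z$ by $1+1/z=e^{2\pi i\alpha}$. Then $\re z>0$. Let
\[
f(\zeta)=\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^\alpha,\qquad f_-(\zeta)=f(\bar\zeta).
\]
Both $f$ and $1/f$ belong to $H^2$, and $f(0)=1$. The functions $f_-$ and $1/f_-$ have only nonpositive frequencies. The quotient $f/f_-$ equals $e^{i\pi\alpha}$ on the upper half-circle and $e^{-i\pi\alpha}$ on the lower one. Thus
\[
Q+z=\rho\,f/f_-,\qquad\rho:=ze^{i\pi\alpha}.
\]

We have $z(B_n+z)^{-1}v=v-Tx_n$, where $x_n=P_nT^*(B_n+z)^{-1}v$ solves
\begin{equation}\label{eq:galerkin}
x_n\in\zeta^nH^2,\qquad P_n\bigl((Q+z)x_n-T^*v\bigr)=0.
\end{equation}
The solution is unique because $\re z>0$. The function $f_-\cdot((Q+z)x_n-T^*v)$ has only frequencies below $n$. Taking its $n$th Fourier coefficient gives $\rho\,\widehat{x_n}(n)=\widehat{f_-T^*v}(n)$.

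Next, $x_n-\widehat{x_n}(n)\zeta^n/f$ lies in $\zeta^{n+1}H^2$. It solves \eqref{eq:galerkin} at level $n+1$, since $(Q+z)\zeta^n/f=\rho\zeta^n/f_-$ has no frequencies above $n$. It therefore equals $x_{n+1}$, and
\begin{equation}\label{eq:incr}
\|(B_{n+1}+z)^{-1}v-(B_n+z)^{-1}v\|=\frac{\|T(1/f)\|}{|z\rho|}\,\bigl|\widehat{f_-T^*v}(n)\bigr|.
\end{equation}

Let $v=\sqrt m\,|f_-|/f_-$ on $0<\theta<1/m$, and $v=0$ elsewhere. Then $\|v\|\le1$. Since $|f_-|\ge c\theta^{-a}$ on this arc, we have for $0\le n\le m$
\[
\re\widehat{f_-T^*v}(n)=\frac{\sqrt m}{2\pi}\int_0^{1/m}|f_-|\cos(n\theta)\,d\theta\ge c\,m^{a-1/2}.
\]
The sum of the $p$th powers of \eqref{eq:incr} is thus at least $c\,m^{1-p(1/2-a)}$, which is unbounded in $m$. But $(B_n+z)^{-1}=\int_0^\infty e^{-zt}e^{-tB_n}dt$. By Minkowski's inequality, an $\ell^p$ bound for the semigroup increments, uniform in $t$ and in $\|v\|\le1$, would bound this sum. So no such bound exists.
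\end{proof}

\begin{rem}
Theorem~\ref{thm:var} applies to every subsequence, and to increasing sequences by reversing finite segments. It is therefore a quantitative form of the strong convergence in \cite{Kato,Simon}. For a unit residual and a given training time, at most $C\epsilon^{-4}$ rounds of pruning change the outputs by more than $\epsilon$, whatever the number of parameters.
\end{rem}

\section{A finite-time estimate and nonlinear models}\label{sec:finite}

If the loss curves are compared only on $[0,\tau]$, a H\"older estimate survives on that interval. We do not determine its best exponent.

We use the two-constants theorem \cite{Ransford} in the following form. Let $f$ be holomorphic, with values in a Hilbert space, and let $\|f\|\le M_1$ on its domain. If $\|f\|\le M_0\le M_1$ on a boundary arc of harmonic measure $\varpi(z)$, then $\|f(z)\|\le M_0^{\varpi(z)}M_1^{1-\varpi(z)}$.

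\begin{thm}\label{thm:finite}
There are absolute constants $C$ and $\vartheta\in(0,1)$ with the following property. If $A\preceq B$, $\|v\|\le1$, and $d(t)\le\delta$ on $[0,\tau]$, then
\[
\sup_{0\le t\le\tau}\|e^{-tA}v-e^{-tB}v\|\le C\delta^\vartheta.
\]
\end{thm}

\begin{proof}
The hypothesis passes to shorter intervals, so it suffices to bound $Z(\tau)$. By scaling, take $\tau=1$. We may assume $\delta=e^{-2L}$ with $L\ge1$. Since $d\le1$ everywhere, \eqref{eq:Delta} gives $\Delta(\lambda)\le\delta+e^{-2\lambda}$. Hence $\|E(\lambda)\|\le3e^{-L}$ for $\lambda\ge L$. By the spectral theorem, $E$ extends holomorphically to $|\arg z|\le3\pi/4$, with $\|E\|\le3$ there.

Let $\Sigma$ consist of the arc $|z|=2$, $|\arg z|\le2\pi/3$, and the two rays $\arg z=\pm2\pi/3$, $|z|\ge2$, oriented upward. In either half of the sector, the harmonic measure of $[1,\infty)$ is continuous and positive along $\Sigma$, and tends to $1/9$ at infinity. Let $c_1\in(0,1)$ be a lower bound for it. Then $\|E(Lz)\|\le3e^{-c_1L}$ on $\Sigma$. We insert this in
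\[
Z(t)=\frac1{2\pi i}\int_\Sigma e^{Ltz}E(Lz)\,\frac{dz}z.
\]
For $t\in J:=[c_1/8,c_1/4]$, the factor $|e^{Ltz}|$ is at most $e^{c_1L/2}$ on the arc and at most $e^{-c_1|z|/16}$ on the rays. So $\|Z\|\le Ce^{-c_1L/2}$ on $J$.

Finally, $Z$ is holomorphic and bounded by $2$ in the right half-plane. The two-constants theorem in this half-plane, slit along $J$, gives $\|Z(1)\|\le C\delta^\vartheta$.
\end{proof}

\begin{cor}\label{cor:nonlinear}
Let $F:H\to K$ have a $\beta$-Lipschitz Jacobian, and let $\|F(\theta_0)-y\|\le1$. Let $r$ and $r_P$ be the residuals of the gradient flows of $\frac12\|F(\theta)-y\|^2$ on $H$ and on $\theta_0+\ran P$, started at $\theta_0$. If $\|r_P(t)\|^2\le\|r(t)\|^2+\delta$ on $[0,\tau]$, then
\[
\sup_{0\le t\le\tau}\|r_P(t)-r(t)\|\le C(\delta+\beta\tau)^\vartheta.
\]
\end{cor}

\begin{proof}
Each residual stays within $\beta\tau$ of its linearization. Up to the constant, this is due to Boix-Adser\`a and Littwin \cite{BL}. We include a short proof. Let $T=DF(\theta_0)$, $\bar r=S(t)r(0)$, and $V=DF(\theta(t))-T$. The energy identity gives $\|\theta(t)-\theta_0\|^2\le t/2$, so $\|V\|^2\le\beta^2t/2$. With $a=(T+V)^*r$ and $b=T^*\bar r$,
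\begin{align*}
\tfrac12\tfrac d{dt}\|r-\bar r\|^2&=-\|a-b\|^2+\langle a-b,V^*\bar r\rangle-\langle b,V^*(r-\bar r)\rangle\\
&\le\tfrac14\|V\|^2+\|b\|\,\|V\|\,\|r-\bar r\|.
\end{align*}
Since $\int_0^\tau\|b\|^2dt\le\frac12$, the number $x=\sup_{[0,\tau]}\|r-\bar r\|$ satisfies $x^2\le\beta^2\tau^2/8+\beta\tau x/\sqrt2$. Hence $x\le\beta\tau$. The same argument applies to $h\mapsto F(\theta_0+Ph)$.

The linearized loss gap is therefore at most $\delta+4\beta\tau$ on $[0,\tau]$. Theorem~\ref{thm:finite} gives $\|r_P-r\|\le C(\delta+4\beta\tau)^\vartheta+2\beta\tau$. This proves the claim if $\beta\tau\le1$. Otherwise it follows from $\|r_P-r\|\le2$.
\end{proof}

\section{A discrete Euler analogue}\label{sec:euler}

For gradient descent with step $\eta>0$, the residuals are $r_n=(I-\eta G)^nv$ and $r_n^P=(I-\eta G_P)^nv$. On the full stable range $\eta\|G\|\le2$, the loss alone does not determine them. Indeed, the scalars $\eta G=\frac32$ and $\eta G_P=\frac12$ give equal losses. It is enough to compare the gradient norms as well.

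\begin{thm}
Let $\eta\|G\|\le2$ and $\|v\|\le1$. Suppose that, for all $n\ge0$,
\[
\bigl|\|r_n^P\|^2-\|r_n\|^2\bigr|\le\delta,\qquad\eta\,\bigl|\|PT^*r_n^P\|^2-\|T^*r_n\|^2\bigr|\le\delta.
\]
Then $\sup_n\|r_n^P-r_n\|\le C\delta^{1/4}$, with $C$ absolute. The exponent $1/4$ cannot be increased.
\end{thm}

\begin{proof}
We may assume $0<\delta\le1$. Put $X=I-\eta G$ and $Y=I-\eta G_P$, so that $-I\le X\le Y\le I$. We have
\[
\langle v,X^{2n}v\rangle=\|r_n\|^2,\qquad\langle v,X^{2n+1}v\rangle=\|r_n\|^2-\eta\|T^*r_n\|^2,
\]
and likewise for $Y$. Thus $|\langle v,(Y^n-X^n)v\rangle|\le2\delta$ for all $n$.

For $f\in C[-1,1]$, define the seminorm $[f]:=\|f(Y)v-f(X)v\|\le2\|f\|_\infty$. For $-1<w<1$, let
\[
M_w(x)=\frac{x-w}{1-wx}=-w+(1-w^2)\sum_{n\ge1}w^{n-1}x^n.
\]
This function maps $[-1,1]$ onto itself. It is operator monotone there, because inversion reverses the order of positive invertible operators. Hence $0\le M_w(Y)-M_w(X)\le2I$, and
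\begin{equation}\label{eq:mobius}
[M_w]^2\le2\langle v,(M_w(Y)-M_w(X))v\rangle\le8\delta.
\end{equation}

Substitute $x=\Theta(y):=\tanh(y/2)$. The functions $M_w$ become the translates of $\Theta$, and $x^n$ becomes $\Phi=\Theta^n$. We claim that, for $n\ge1$,
\begin{equation}\label{eq:length}
\|\Phi'(\cdot+ib)\|_1\le16/\cos b\qquad(|b|<\pi/2).
\end{equation}
For $y\le0$, put $s=e^y$. Then $|\Theta(y+ib)|^2\le1-s\cos b$, and the derivative of $\Theta(y+ib)$ in $s$ has modulus at most $2$. So this half-line contributes at most $\int_0^12ne^{-(n-1)s\cos b/2}ds\le8/\cos b$. The other half-line is symmetric, which proves \eqref{eq:length}.

For $|j|\ge2$, choose $b=-\operatorname{sgn}(j)(\pi/2-1/|j|)$. For $|j|\le1$, choose $b=0$. A shift of contour gives $\widehat{\Phi'}(\xi)=e^{b\xi}\,\widehat{\Phi'(\cdot+ib)}(\xi)$. For $|j|\ge2$, the transform of $\varphi_j*\Phi$ is $\chi(\xi-j)\widehat{\Phi'}(\xi)/(i\xi)$. Hence \eqref{eq:length} gives
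\[
[\varphi_j*\Phi]\le2\|\varphi_j*\Phi\|_\infty\le Ce^{-\pi|j|/2}\qquad(|j|\ge2).
\]
Next, $\widehat{\Theta'}(\xi)=2\pi\xi/\sinh(\pi\xi)$. Thus $\varphi_j*\Phi$ differs by a constant from $\nu_j*\Theta$, where
\[
\widehat{\nu_j}(\xi)=\Bigl(\chi(\xi-j)\,e^{b\xi}\,\frac{\sinh\pi\xi}{2\pi\xi}\Bigr)\,\widehat{\Phi'(\cdot+ib)}(\xi).
\]
The first factor is supported in $[j-1,j+1]$ and has $C^2$ norm at most $C(1+|j|)^{-1}e^{\pi|j|/2}$. With \eqref{eq:length}, this gives $\|\nu_j\|_1\le Ce^{\pi|j|/2}$. By \eqref{eq:mobius},
\[
[\varphi_j*\Phi]\le C\sqrt\delta\,e^{\pi|j|/2}\qquad(j\in\mathbb Z).
\]
Summing the two bounds as in \eqref{eq:sum} gives $\|r_n^P-r_n\|=[\Phi]\le C\delta^{1/4}$.

For optimality, take the example of Theorem~\ref{thm:sharp} with $\gamma=0$, and let $\eta\to0$. Both generators are positive definite matrices, so the Euler iterates converge to the flows uniformly in time. For small $\eta$, the hypotheses hold with $2\delta$, while the error is at least $c\,\omega_0(\delta)$.
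\end{proof}

\appendix

\section{Two worked examples}

Let $H=K=\mathbb R^2$ and $M=\mathbb Rv$.

First, take $T=\operatorname{diag}(1,\Lambda)$ and $v=e_1$, and let $P$ project onto the line through $(\sqrt{1-\epsilon^2},\epsilon)$, where $0<\epsilon<1$. The cyclic subspace is $\mathbb Re_1$, and \eqref{eq:capture} holds on it. The range of $G_P$ is spanned by $(\sqrt{1-\epsilon^2},\epsilon\Lambda)$, so
\[
\lim_{t\to\infty}\|S_P(t)v-S(t)v\|^2=\frac{\epsilon^2\Lambda^2}{1-\epsilon^2+\epsilon^2\Lambda^2}.
\]
This tends to $1$ as $\Lambda\to\infty$. Thus a small capture constant does not imply a small all-time error. The ridge gap detects the instability, since it has the same limit as $\lambda\to0$.

Second, take $T=\operatorname{diag}(1,2)$, $P=\operatorname{diag}(1,0)$, and $v=(\sqrt{1-s^2},s)$ with $0<s<1$. The cyclic subspace is $K$, and \eqref{eq:capture} fails at $u=e_2$ for every $\epsilon<1$. Yet the quantities of Theorem~\ref{thm:task} are $\mathcal E=s$ and $\mathcal R=\mathcal L=s^2$, and these tend to zero with $s$.

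\end{document}
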